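\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\Large Three-Dimensional Regression with Smooth Nonparametric\\
Pair Fixed-Effects: Pointwise Inference at the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers linear regression in a three-dimensional panel whose fixed-effect is an unknown, infinitely differentiable function of latent effects attached to each index and to each pair of indices. The mean of the regressors is another such function. A weighted least squares estimator is constructed that converges at the parametric rate and is asymptotically normal without bias. No rank, factor strength or injectivity condition is imposed, and the latent dimension is finite but arbitrary and unknown. For analytic functions, the asymptotic variance can be made arbitrarily close to that of an oracle who observes the effects. The results assume independently drawn latent effects with positive densities on a box, conditionally independent errors with all moments, and dimensions that are not too unbalanced. They hold for each fixed data generating process. This qualification is necessary: with $N$ observations and equal dimensions, no estimator converges uniformly faster than $N^{-1/3}$.
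\end{abstract}

{\small\textbf{\textit{Keywords---}} Multidimensional panel data; nonparametric fixed-effects; exchangeable arrays}

\section{Introduction}

Unobserved heterogeneity in three-dimensional data often belongs to pairs of indices. In demand data for product $i$, store $j$ and period $t$, a product may suit the customers of one store, be advertised in one period, and benefit from a local event. Call these effects $a_{ij}$, $b_{it}$ and $c_{jt}$. The usual three-way fixed-effects regression controls for them if they enter as a sum. It fails if advertising works better where the product is already popular.

Freeman (2022) allows interaction across all three dimensions through the term $\sum_{\ell}\lambda_{i\ell}\delta_{j\ell}\gamma_{t\ell}$, and obtains the parametric rate when its multilinear rank is bounded and known. Each component there carries one index. That paper points out that interactions involving pair effects lead to asymptotic bias and slower rates, and presents the choice between the two kinds of model as one between flexibility and precision. It also suggests that weighted differencing may be useful beyond parametric interactions.

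The present paper shows that the parametric rate is compatible with any smooth interaction of index effects and pair effects. The model is
\begin{align}\label{eq:intro}
Y_{ijt}=X_{ijt}'\beta^0+g(\lambda_i,\delta_j,\gamma_t,a_{ij},b_{it},c_{jt})+\varepsilon_{ijt},
\end{align}
where $g$ is unknown and its six arguments are unobserved vectors of unknown dimension. These six are all of the non-idiosyncratic variables in the Aldous--Hoover representation of a dissociated, separately exchangeable array (Aldous, 1981; Kallenberg, 2005). The functional form includes additive three-way effects, bounded multilinear rank, multi-level factors such as $a_{ij}'\gamma_t+\tilde a_{ij}'c_{jt}$, and the gravity-type product $a_{ij}b_{it}c_{jt}$. The last of these generically has full rank in every flattening.

There are two main results. Theorem~\ref{thm:main} gives an estimator of $\beta^0$ that is asymptotically normal at rate $\sqrt{N_1N_2N_3}$, with valid heteroskedasticity-robust standard errors. It needs the sampling and rate conditions in Section~\ref{sec:model}, and infinite differentiability of $g$ and of the conditional mean of $X$. Nothing else is assumed about these two functions. The estimator trims some observations. If the functions are analytic, the trimmed share can be made as small as desired, and the variance approaches that of the infeasible Robinson (1988) estimator. Theorem~\ref{thm:lower} shows that the parametric rate cannot hold uniformly over data generating processes, even for polynomial $g$. The pointwise form of Theorem~\ref{thm:main} therefore cannot be avoided.

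A rough count explains the difficulty and the method. With $n$ units in each dimension there are $3n^2$ pair effects, each informed by only $n$ observations. Proxies for them have error of order $n^{-1/2}$. A Neyman orthogonal moment squares this error and leaves bias of order $n^{-1}$, which is much larger than the standard error $n^{-3/2}$. The estimator below interacts the three sets of pair dummies with functions of many replicated proxies. This removes the linear part of the proxy error from both $Y$ and $X$. Each is left with an error of nearly $n^{-1}$, and the bias in the slope is their product, nearly $n^{-2}$.

Suitable proxies must also be found, although the latent effects need not be identified. The proxies used here are averages of products of observations around a cell. Taken together they determine the fixed-effect of that cell. An argument based on Sard's theorem then shows that, on a set of cells of positive probability, finitely many of them determine it \emph{smoothly}. Such a set can be selected from the data.

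Interactive fixed-effects in two dimensions are studied by Bai (2009). In three dimensions, Kapetanios, Serlenga and Shin (2021) and Jin, Lu and Su (2025) allow pair effects within bilinear factor structures, and Weidner and Zylkin (2021) treat the three-way gravity model. These papers specify how the effects interact. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) study uniformity in the two-dimensional factor model.

The closest work concerns two-way panels with heterogeneity $g(\lambda_i,\gamma_t)$. Bonhomme, Lamadon and Manresa (2022) and Freeman and Weidner (2023) derive rates of convergence. Beyhum and Mugnier (2025) obtain asymptotic normality when row and column averages are injective in low-dimensional effects. Freeman and Kristensen (2026a,b) use finitely many eigenfunctions as proxies; see also Chen and Freeman (2026). Deaner, Hsiang and Zeleneev (2025) estimate treatment effects without identifying the latent variables. The idea of cancelling first-order proxy errors by combining regressions run along each dimension comes from Freeman and Weidner (2023), Freeman (2022) and Freeman and Kristensen (2026a). There the proxies and their errors belong to single indices. Here a proxy belongs to a cell, and its error may depend on latent coordinates that the proxies do not reveal. Replicating the proxies deals with this problem.

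Section~\ref{sec:model} states the model. Section~\ref{sec:est} presents the estimator and its limit distribution. Section~\ref{sec:disc} gives the lower bound and discusses limitations, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}

From here on a cell is written $i=(i_1,i_2,i_3)$, with $i_d\in\{1,\dots,N_d\}$. Let $N=N_1N_2N_3$ and $n=\min_dN_d$. For each non-empty $S\subseteq\{1,2,3\}$ there are unobserved variables $\xi^S_{i_S}$, where $i_S=(i_d)_{d\in S}$. The vector
\[
U_i=\big(\xi^S_{i_S}:1\le|S|\le2\big)
\]
collects the six effects in \eqref{eq:intro}, and $\xi_i=\xi_i^{\{1,2,3\}}$ is a shock to the cell. The data are $W_i=(W_{i0},\dots,W_{iK})'=(Y_i,X_i')'$.

\begin{assumption}[Sampling]\label{a:samp}
The variables $\xi^S_{i_S}$ are mutually independent, with laws that depend only on $S$. For $|S|\le2$ they take values in $[0,1]^p$ and have an almost everywhere positive Lebesgue density. For a measurable function $w$, $W_i=w(U_i,\xi_i)$. For every $q$, $\E(|W_i|^q\mid U_i)$ is bounded.
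\end{assumption}

\begin{assumption}[Regression and smoothness]\label{a:reg}
\[
Y_i=X_i'\beta^0+g(U_i)+\varepsilon_i,\qquad X_i=\Gamma(U_i)+\eta_i,
\]
where $\E(\varepsilon_i\mid X_i,U_i)=0$ and $\E(\eta_i\mid U_i)=0$. The functions $g$ and $\Gamma$ are infinitely differentiable on a neighbourhood of $Q=[0,1]^{6p}$. The matrices $\E(\eta_i\eta_i'\mid U_i)$ and $\E(\varepsilon_i^2\eta_i\eta_i'\mid U_i)$ are positive definite almost surely.
\end{assumption}

\begin{assumption}[Sample sizes]\label{a:rate}
$n\to\infty$ and $N=O(n^{4-7\kappa})$, where $\kappa\in(0,1/7]$ is a tuning constant.
\end{assumption}

The function $w$ and the latent laws do not change with $n$. The analyst does not know $p$, and latent coordinates may be redundant. A pair effect may depend on the effects of its two indices, because any smooth map from $(\lambda_i,\delta_j,a_{ij})$ to a new pair effect can be absorbed in $g$. The errors may be heteroskedastic. Assumption~\ref{a:rate} always holds for proportional dimensions.

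Write $\mu(u)=\E(W_i\mid U_i=u)$, a smooth function with coordinates $\mu_0=\Gamma'\beta^0+g$ and $\mu_k=\Gamma_k$. An oracle who knows $\mu(U_i)$ can regress $Y_i-\mu_0(U_i)$ on $\eta_i$. The asymptotic variance of that regression is
\[
V_{\rm or}=\Omega^{-1}\Sigma\,\Omega^{-1},\qquad \Omega=\E\eta_i\eta_i',\qquad\Sigma=\E\varepsilon_i^2\eta_i\eta_i'.
\]

\subsection{Notation and preliminaries}

The Euclidean norm is $|\cdot|$. The notation $a\lesssim b$ means $a\le Cb$ for large $n$, with $C$ independent of $n$ and of the cell. A \emph{$d$-fibre} is the set of cells obtained by varying $i_d$ while the other two indices are held fixed. Dummies for fibres are the usual pair dummies.

For an array $F$ on a product of three finite index sets, define
\[
\|F\|_\square^8=\operatorname*{avg}_{i^0,i^1}\ \prod_{v\in\{0,1\}^3}F_{(i_1^{v_1},i_2^{v_2},i_3^{v_3})},
\]
where the average is over all pairs of cells. This is the box norm of Gowers (2007). It satisfies the triangle inequality and
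\begin{align}\label{eq:box}
\Big|\operatorname*{avg}_iF_i\,b_1(i_2,i_3)\,b_2(i_1,i_3)\,b_3(i_1,i_2)\Big|
\le\|F\|_\square\le\Big(\operatorname*{avg}_iF_i^8\Big)^{1/8}
\end{align}
for all functions with $|b_d|\le1$. The second bound is H\"older's inequality. For the other two facts see Green and Tao (2010, Appendix B).

\section{Estimation}\label{sec:est}

Section~\ref{sec:proxy} constructs the proxies. Section~\ref{sec:within} studies the estimator for a given choice of proxies and trimming weights. Section~\ref{sec:select} makes this choice from the data.

\subsection{Proxies for the fixed-effects}\label{sec:proxy}

Consider a copy of the model indexed by $\{0,1,2,\dots\}^3$, and call $0=(0,0,0)$ the root. A \emph{pattern} is a finite set $H$ of cells other than the root, together with a label $k(v)\in\{0,\dots,K\}$ for each $v\in H$. Its \emph{proxy} is
\begin{align}\label{eq:proxy}
\Psi_H(u)=\E\Big[\prod_{v\in H}\mu_{k(v)}(U_v)\ \Big|\ U_0=u\Big].
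\end{align}
This is defined for every $u$ by integrating over the other latent effects, so it is smooth. Since cell shocks are independent, $\mu_{k(v)}(U_v)$ can be replaced by $W_{v,k(v)}$ for almost every $u$. Such rooted densities are standard in the theory of graph limits (Lov\'asz, 2012).

The pattern $\{(1,0,0)\}$ gives the mean along a fibre. Larger patterns can be necessary. If $\mu_0=\cos2\pi(a_{ij}+b_{it}+c_{jt})$ with uniform effects, then $\mu_0$ has the same distribution along every fibre. However, the pattern $\{0,1\}^3\setminus\{0\}$ with all labels zero has proxy $\mu_0/64$.

List all non-empty patterns as $H_1,H_2,\dots$, with repetitions if needed, so that $H_j$ has at most $j$ cells and no coordinate above $j$. Put $\Psi^J=(\Psi_{H_1},\dots,\Psi_{H_J})'$. Call $u\in Q$ \emph{regular} if there are an integer $J$, an open set $O\subset\RR^J$ containing $\Psi^J(u)$, and a smooth function $\phi$ on $O$, such that
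\begin{align}\label{eq:regular}
\mu(u')=\phi\big(\Psi^J(u')\big)\quad\text{for every }u'\in Q\text{ with }\Psi^J(u')\in O.
\end{align}
The equality must hold at all latent points with similar proxies, including those far from $u$. The regular points form a relatively open set. Let $\pi^*$ be its probability.

\begin{proposition}[Smoothness provides proxies]\label{p:regular}
Under Assumptions~\ref{a:samp} and~\ref{a:reg}, $\pi^*>0$. If $g$ and $\Gamma$ are real analytic on a neighbourhood of $Q$, then $\pi^*=1$.
\end{proposition}

Proposition~\ref{p:regular} takes the place of an injectivity assumption. It does not say that $U_i$ can be recovered.

To estimate the proxies, set
\[
\ell_n=\lceil\log n\rceil,\qquad R=\lceil n^\kappa\rceil,\qquad m=\big\lfloor n/\{(R+1)\ell_n^2\}\big\rfloor.
\]
In each dimension set aside $R+1$ disjoint \emph{blocks} of auxiliary units, numbered $0,\dots,R$. Each block consists of $m$ disjoint \emph{teams} of $\ell_n$ units. A \emph{main cell} is a cell with no auxiliary index. The share of main cells tends to one. All sums, averages and arrays indexed by $i$ now refer to main cells.

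Fix a main cell $i$, blocks $\mathbf r=(r_1,r_2,r_3)$ and teams $\tau\in\{1,\dots,m\}^3$. For a pattern cell $v$, let $i(v,\mathbf r,\tau)$ be the following data cell. Its $d$th index is $i_d$ if $v_d=0$, and otherwise is member $v_d$ of team $\tau_d$ in block $r_d$. For $J\le\ell_n$, define
\begin{align}\label{eq:hatproxy}
\widehat\Psi^{\mathbf r}_i=\frac1{m^3}\sum_\tau h_\tau,\qquad
h_\tau=\Big(\prod_{v\in H_j}W_{i(v,\mathbf r,\tau),k(v)}\Big)_{j\le J}.
\end{align}
No observation on a main cell enters \eqref{eq:hatproxy}. Write $\widehat\Psi_i$ when $\mathbf r=(0,0,0)$. Write $\widehat\Psi_i^{d,r}$ when block $r$ is used in dimension $d$ and block $0$ in the other two.

\subsection{Interacted-within estimator}\label{sec:within}

A \emph{specification} $s=(J,L,\omega)$ consists of positive integers $J$ and $L$ and a trimming weight
\[
\omega(\psi)=\min\big\{1,\,[2-\Lambda\operatorname{dist}(\psi,\mathcal Z)]_+\big\},
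\]
where $\Lambda$ is a positive integer and $\mathcal Z\subset\mathbb Q^J$ is finite and non-empty. Let $\mathcal F$ be the class of functions on $\RR^J$ of the form
\begin{align}\label{eq:class}
\phi(\psi)=\sum_{l\in\mathbb Z^J}\big\{\theta_l\cos(l'\arctan\psi)+\tilde\theta_l\sin(l'\arctan\psi)\big\},
\end{align}
with $|\theta_l|,|\tilde\theta_l|\le L(1+|l|_\infty)^{-J-3-J/\kappa}$. The arctangent is applied to each coordinate. This class is compact in the supremum norm, and its derivatives up to order two are uniformly bounded. Let $\mathcal B_n$ be the set of sines and cosines in \eqref{eq:class} with $|l|_\infty\le n^{\kappa/J}$, and let $\phi_n$ be the corresponding truncation of $\phi$. Then
\begin{align}\label{eq:trunc}
\#\mathcal B_n\lesssim n^\kappa,\qquad\sup_{\phi\in\mathcal F}\|\phi-\phi_n\|_\infty\lesssim n^{-1}.
\end{align}

Put $\omega_i=\omega(\Psi^J(U_i))$ and $\widehat\omega_i=\omega(\widehat\Psi_i)$. The specification is \emph{valid} if for each $k$ some $\phi_k\in\mathcal F$ satisfies
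\[
\omega_i\big\{\mu_k(U_i)-\phi_k(\Psi^J(U_i))\big\}=0\quad\text{almost surely}.
\]
Its \emph{mass} is $\E\omega_i^4$. The estimator $\widehat\beta_s$ is the coefficient on $X_i$ in the least squares regression, with weights $\widehat\omega_i^4$, of $Y_i$ on $X_i$ and the controls
\begin{align}\label{eq:controls}
1\{i\in f\}\,b\big(\widehat\Psi_i^{d,r}\big),\qquad d\in\{1,2,3\},\quad f\text{ a $d$-fibre},\quad 0\le r\le R,\quad b\in\mathcal B_n.
\end{align}
With constant $b$ and constant weights, this is the ordinary three-way within regression.

In matrix form, let $D=\operatorname{diag}(\widehat\omega_i^2)$. Let $P$ be the orthogonal projection on the span of the controls premultiplied by $D$, and let $M=I-P$. With $\check X=MDX$ and $\check Y=MDY$,
\[
\widehat\beta_s=(\check X'\check X)^{-1}\check X'\check Y,\qquad
\widehat V_s=N(\check X'\check X)^{-1}\Big\{\sum_i\check X_i\check X_i'(\check Y_i-\check X_i'\widehat\beta_s)^2\Big\}(\check X'\check X)^{-1}.
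\]

\begin{proposition}[Approximation of the fixed-effects]\label{p:approx}
Let Assumptions~\ref{a:samp}--\ref{a:rate} hold and let $s$ be a fixed valid specification. For each $k$, the vector $\boldsymbol\mu_k=(\mu_k(U_i))_i$ satisfies
\[
\frac1N\E|MD\boldsymbol\mu_k|^2\lesssim\frac R{m^2}\lesssim n^{3\kappa-2}(\log n)^4=o(N^{-1/2}).
\]
\end{proposition}

The root mean squared error is thus $o(N^{-1/4})$, although the proxies converge much more slowly. Along a fibre, the proxy errors caused by the $R$ replicated blocks are conditionally independent, centred, smooth random functions. They lie close to a space whose dimension is much smaller than $R$, so some convex combination of them almost vanishes. That combination is unknown, but least squares fits at least as well as it does. A similar convex hull argument is used for random cubature by Hayakawa, Lyons and Oberhauser (2023).

\begin{proposition}[Asymptotic distribution for a valid specification]\label{p:normal}
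Let Assumptions~\ref{a:samp}--\ref{a:rate} hold and let $s$ be a fixed valid specification with positive mass. Put $\Omega_s=\E\omega_i^4\eta_i\eta_i'$ and $\Sigma_s=\E\omega_i^8\varepsilon_i^2\eta_i\eta_i'$. Then $V_s=\Omega_s^{-1}\Sigma_s\Omega_s^{-1}$ is positive definite, and
\[
\sqrt N(\widehat\beta_s-\beta^0)\xrightarrow{d}\mathcal N(0,V_s),\qquad\widehat V_s\xrightarrow{p}V_s.
\]
\end{proposition}

Given Proposition~\ref{p:approx}, the proof follows the usual argument for series estimators of a partially linear model (Donald and Newey, 1994).

\subsection{Choice of specification}\label{sec:select}

Validity cannot be read from the residual sum of squares, since the error variance is unknown. The box norm can be used instead, because it ignores independent noise in the limit and detects every non-zero function of $U_i$. Define
\[
T_n(s)=\max_k\ \min_{\phi\in\mathcal F}\ \Big\|\Big(\widehat\omega_i\big\{W_{ik}-\phi_n(\widehat\Psi_i)\big\}\Big)_i\Big\|_\square.
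\]
The minimisation is a convex problem in the coefficients of $\phi_n$. There are countably many specifications. Fix a list $s_1,s_2,\dots$ of all of them, with repetitions if needed, in which $s_j$ has $J\le j$.

\begin{algo}[Interacted-within estimator]\label{alg}
Choose a target mass $\pi\in[0,1)$.
\begin{enumerate}
\item Compute the proxies \eqref{eq:hatproxy}.
\item Let $\widehat s$ be the first of $s_1,\dots,s_{\ell_n}$ for which $T_n(s)\le1/\ell_n$ and $\operatorname{avg}_i\widehat\omega_i^4\ge\pi+1/\ell_n$.
\item Report $\widehat\beta=\widehat\beta_{\widehat s}$ and $\widehat V=\widehat V_{\widehat s}$.
\end{enumerate}
If a step is undefined, the output is set arbitrarily.
\end{algo}

Selecting the first unrejected member of a list of closed hypotheses is a known device; see Dembo and Peres (1994).

\begin{theorem}[Inference at the parametric rate]\label{thm:main}
Let Assumptions~\ref{a:samp}--\ref{a:rate} hold for a fixed data generating process.
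\begin{enumerate}
\item[(i)] For $\pi=0$, and more generally for every $\pi<\pi^*$, there is a non-random positive definite matrix $V(\pi)$ such that Algorithm~\ref{alg} satisfies
\[
\sqrt N(\widehat\beta-\beta^0)\xrightarrow{d}\mathcal N\big(0,V(\pi)\big),\qquad\widehat V\xrightarrow{p}V(\pi).
\]
\item[(ii)] If $g$ and $\Gamma$ are real analytic on a neighbourhood of $Q$, then (i) holds for every $\pi<1$, and $V(\pi)=V_{\rm or}+O(1-\pi)$ as $\pi\uparrow1$.
\end{enumerate}
\end{theorem}

With $\pi=0$, one procedure therefore gives asymptotically exact confidence intervals of length $O_p(N^{-1/2})$ for every process that satisfies the assumptions. It uses no information about $p$, $g$ or $\Gamma$.

\section{Discussion}\label{sec:disc}

\subsection{Uniformity}

Under a fixed law, each component of the fixed-effect is either absent or eventually visible. Under laws that drift with $n$, pair effects can remain invisible and still move the slope by many standard errors.

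\begin{theorem}[No uniform parametric rate]\label{thm:lower}
Let $N_1=N_2=N_3=n$ and $K=p=1$. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, there are two processes with the following properties. Both satisfy Assumptions~\ref{a:samp} and~\ref{a:reg}, have uniform latent effects and $X_i,Y_i\in\{-1,1\}$, and have $g$ and $\Gamma$ equal to polynomials of degree at most three with coefficients bounded by one. Their slopes differ by $cN^{-1/3}$, and the total variation distance between their laws for the data is at most $\epsilon$.

Consequently, under one of the two processes, any estimator has error at least $cN^{-1/3}/2$ with probability at least $(1-\epsilon)/2$.
\end{theorem}

\subsection{Scope and implementation}

Theorem~\ref{thm:main} establishes what is attainable asymptotically. It gives no bound on the sample size at which the normal approximation becomes accurate, and Theorem~\ref{thm:lower} rules out a common bound. The first valid specification may occur very late in the list, so Step 2 of Algorithm~\ref{alg} is not proposed as a practical tuning rule. No simulation evidence is offered. For functions that are smooth but not analytic, the proof gives no numerical lower bound on $\pi^*$, and $V(\pi)$ may be much larger than $V_{\rm or}$.

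The functional form is more general than in Freeman (2022), but some sampling conditions are stronger. That paper allows weakly dependent errors under high-level conditions, unbounded factors, and more than three dimensions. None of these is covered here. In particular, a bias of nearly $n^{-2}$ would not be negligible in four dimensions.

\section{Conclusion}\label{sec:conc}

In an exchangeable three-dimensional panel satisfying Assumptions~\ref{a:samp}--\ref{a:rate}, pointwise inference on slopes at the parametric rate requires neither additivity nor low rank. Smoothness guarantees usable proxies, and interacting replicated proxies with pair dummies makes their estimation error negligible. Serial dependence, higher dimensions and practical selection of the proxies remain open.

\appendix
\section{Appendix: Proofs}

One law of large numbers is used repeatedly. Functions of sets of cells with no unit in common are independent. Hence the average of a fixed square-integrable function of $(U_i,\xi_i)$ has variance $O(1/n)$. For the same reason, for bounded measurable $F$ on $Q$,
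\begin{align}\label{eq:lln}
\big\|(F(U_i))_i\big\|_\square^8\xrightarrow{p}[F]^8:=\E\prod_{v\in\{0,1\}^3}F(U_v).
\end{align}
Here the terms with $i^0_d=i^1_d$ for some $d$ form a share $O(1/n)$ and can be ignored.

\subsection{Existence of proxies}

The first lemma adapts the dual function argument from the theory of uniformity norms (Host and Kra, 2005).

\begin{lemma}\label{l:complete}
(i) If $F$ is bounded and $[F]=0$, then $F(U_0)=0$ almost surely. (ii) There is a measurable $f$ with $\mu=f(\Psi_{H_1},\Psi_{H_2},\dots)$ Lebesgue almost everywhere on $Q$.
\end{lemma}

\begin{proof}
(i) Let $A\subset Q$ be a product of six measurable sets, one for each latent effect. Each effect omits at least one index, so $1_A(U_i)$ has the form $b_1b_2b_3$ in \eqref{eq:box}. Passing to the limit gives $|\E F(U_0)1_A(U_0)|\le[F]=0$. Such sets form a generating $\pi$-system, which proves (i).

(ii) Let $\mathcal P$ be the linear span of the proxies and the constants, and let $\mathcal S$ be the $\sigma$-field it generates on $Q$. A product of two proxies is a proxy: relabel the non-zero coordinates of one pattern so that they differ from those of the other, and take the union. Thus $\mathcal P$ is an algebra of bounded functions. By the monotone class theorem it is dense in $L^8(\mathcal S)$.

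For seven functions $f_v$, indexed by $v\in\{0,1\}^3\setminus\{0\}$, put
\[
\mathcal D\big((f_v)_v\big)(u)=\E\Big[\prod_{v\ne0}f_v(U_v)\ \Big|\ U_0=u\Big].
\]
Suppose each $f_v$ is $1$, $\mu_k$ or a proxy. Then the result belongs to $\mathcal P$, as the following construction of its pattern shows. If $f_v=\mu_k$, include $v$ with label $k$. If $f_v=\Psi_H$, include a copy of $H$ in which a zero in coordinate $d$ is replaced by $v_d$, and the non-zero coordinates are relabelled by integers above one that no other copy uses. All these cells are distinct and differ from the root. Given the latent effects of the cube $\{0,1\}^3$, the copies are independent, and the product over the copy at $v$ has mean $\Psi_H(U_v)$.

By multilinearity, $\mathcal D$ maps seven elements of $\mathcal P+\RR\mu_k$ into $\mathcal P$. By the inequalities of Jensen and H\"older, it is continuous from $(L^8)^7$ to $L^{8/7}$. The bounded function $F=\mu_k-\E(\mu_k\mid\mathcal S)$ is an $L^8$ limit of elements of $\mathcal P+\RR\mu_k$. Hence $\mathcal D(F,\dots,F)$ is almost surely equal to an $\mathcal S$-measurable function, and
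\[
[F]^8=\E\big[F(U_0)\,\mathcal D(F,\dots,F)(U_0)\big]=0.
\]
Part (i) gives $F=0$ almost surely. The law of $U_0$ is equivalent to Lebesgue measure on $Q$, so (ii) follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:regular}]
To remove the boundary of $Q$, compose all functions with the map from the $6p$-dimensional torus onto $Q$ that applies $t\mapsto(1+\cos t)/2$ to each coordinate. This map is analytic and surjective, and images and preimages of null sets are null. A point of the torus satisfies \eqref{eq:regular} exactly when its image does. It therefore suffices to work on the torus.

Let $\nu$ be the largest rank of the derivative of $\Psi^J$, over all $J$ and all points. If $\nu=0$, every proxy is constant. Then $\mu$ is constant by Lemma~\ref{l:complete} and continuity, and every point is regular. Otherwise choose a vector $\Theta$ of $\nu$ proxies whose derivative has rank $\nu$ somewhere. The image of $\Theta$ contains an open subset of $\RR^\nu$. Its critical values form a compact set, which is null by Sard's theorem. Hence the image contains an open ball $B$ with no critical value.

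For any such ball, $\Theta:\Theta^{-1}(B)\to B$ is a proper submersion. By Ehresmann's theorem it is a trivial bundle. Thus $\Theta^{-1}(B)$ is diffeomorphic to a finite disjoint union of \emph{sheets} $B\times F_a$, where each $F_a$ is a compact connected manifold and $\Theta$ is the projection on $B$.

By maximality of $\nu$, the derivative of each proxy vanishes on the kernel of the derivative of $\Theta$ throughout $\Theta^{-1}(B)$. So on sheet $a$ the proxy $\Psi_{H_j}$ is a smooth function $\psi_{j,a}(y)$ of $y=\Theta$ alone. By Lemma~\ref{l:complete} and Fubini's theorem, for almost every $y$ the function $\mu$ is almost everywhere constant on $\{y\}\times F_a$. By continuity, $\mu$ is constant on $\{y\}\times F_a$ for every $y$. Its value $\mu^a(y)$ is smooth in $y$, and
\begin{align}\label{eq:sheet}
\mu^a(y)=f\big(\psi_{1,a}(y),\psi_{2,a}(y),\dots\big)\quad\text{for almost every }y\in B.
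\end{align}

Let $E_{ab}=\{y\in B:\psi_{j,a}(y)=\psi_{j,b}(y)\text{ for all }j\}$. This set is closed in $B$, so its relative boundary is nowhere dense. Take $y_0\in B$ outside these finitely many boundaries, and take any $u_0$ with $\Theta(u_0)=y_0$, say on sheet $a$. For each sheet $b$ there are two cases.
\begin{itemize}
\item The point $y_0$ is interior to $E_{ab}$. Then \eqref{eq:sheet} and continuity give $\mu^b=\mu^a$ near $y_0$.
\item The point $y_0$ is not in $E_{ab}$. Then $\psi_{j,b}(y_0)\ne\psi_{j,a}(y_0)$ for some $j=j(b)$.
\end{itemize}
Choose $J$ so that $\Psi^J$ includes $\Theta$ and all the proxies $j(b)$, and let $O$ be a small ball around $\Psi^J(u_0)$. If $\Psi^J(u')\in O$, then $\Theta(u')$ is near $y_0$, and $u'$ cannot lie on a sheet of the second kind. Hence $\mu(u')=\mu^a(\Theta(u'))$, which is \eqref{eq:regular}. The regular set is therefore non-empty. It is open, so $\pi^*>0$.

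Now let $\mu$ be analytic. It has a bounded holomorphic extension to a complex neighbourhood of $Q$, so the integrals \eqref{eq:proxy} are analytic. The critical points of $\Theta$ lie in the zero set of a non-zero analytic function and form a null set. Elsewhere $\Theta$ is a submersion, so preimages of null sets are null. In particular, almost every point lies over one of countably many balls $B$ as above. By the analytic implicit function theorem, each $\psi_{j,a}$ is analytic. Hence $E_{ab}$ is either all of $B$ or null, and its relative boundary is null in both cases. The preceding argument then applies to almost every $u_0$, and $\pi^*=1$.
\end{proof}

\begin{lemma}\label{l:valid}
For every $\pi<\pi^*$ there is a valid specification with mass greater than $\pi$.
\end{lemma}

\begin{proof}
Take a compact set $\mathcal C$ of regular points with probability greater than $\pi$. Finitely many triples $(J_a,O_a,\phi^a)$ from \eqref{eq:regular} cover it. Let $J=\max_aJ_a$, and regard each $O_a$ as a cylinder in $\RR^J$. Choose smooth functions $\chi_a$, compactly supported in $O_a$, whose sum is one on an open set $O\supset\Psi^J(\mathcal C)$. Then $\phi=\sum_a\chi_a\phi^a$ is smooth and compactly supported, and $\mu=\phi(\Psi^J)$ wherever $\Psi^J\in O$.

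As a function of $\arctan\psi$, $\phi$ has compact support inside the range of the arctangent. It therefore extends to a smooth periodic function. Its Fourier coefficients decay faster than any power, so its coordinates belong to $\mathcal F$ for large $L$.

Choose $\Lambda$ so that $O$ contains all points within $3/\Lambda$ of $\Psi^J(\mathcal C)$. Choose a finite rational set $\mathcal Z$ within Hausdorff distance $1/\Lambda$ of $\Psi^J(\mathcal C)$. Then $\omega=1$ on $\Psi^J(\mathcal C)$ and $\omega=0$ outside $O$.
\end{proof}

\subsection{Approximation of the fixed-effects}

\begin{lemma}\label{l:hull}
Let $Z_{r,t}$, for $1\le r\le R$ and $1\le t\le m$, be i.i.d.\ centred vectors in a Euclidean space of dimension $d_0\le C_0R^{1/2}$. Suppose $\E|Z_{r,t}|^q\le C_q$ for every $q\ge1$, and put $\bar Z_r=m^{-1}\sum_tZ_{r,t}$. Then
\[
\PP\Big(\operatorname{dist}\big(0,\operatorname{conv}\{\bar Z_1,\dots,\bar Z_R\}\big)>R^{1/2}/m\Big)\lesssim n^{-10},
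\]
with constants that depend only on $\kappa$, $C_0$ and the $C_q$.
\end{lemma}

\begin{proof}
Fix a unit vector $\theta$, and put $S=m\theta'\bar Z_1$ and $v=\E S^2$. If $v\le R/2$, Chebyshev's inequality gives $\PP(S\le R^{1/2})\ge1/2$. Suppose $v>R/2$, and choose $q$ with $mR^{2-q/2}\to0$. Splitting the fourth moment of $\theta'Z_{1,1}$ at $R^{1/2}$ gives, for large $n$,
\[
\E S^4\le3v^2+m\E(\theta'Z_{1,1})^4\le3v^2+Rv+C_qmR^{2-q/2}\le6v^2.
\]
H\"older's inequality yields $(\E|S|)^2\ge v^3/\E S^4\ge v/6$. Since $\E S=0$,
\[
\tfrac12\E|S|=\E\big[|S|\,1\{S<0\}\big]\le\{v\,\PP(S<0)\}^{1/2},
\]
so $\PP(S<0)\ge1/24$. Thus every half-space $\{z:\theta'z\le R^{1/2}/m\}$ has probability at least $1/24$ under the law of $\bar Z_1$.

Half-spaces have VC dimension $d_0+1$. The $\epsilon$-net theorem (Blumer et al., 1989) states that, for $R\ge8/\epsilon$, the probability that $R$ i.i.d.\ points miss some half-space of probability above $\epsilon$ is at most $2(2R+1)^{d_0+1}2^{-\epsilon R/2}$. For $\epsilon=1/25$ this is $O(n^{-10})$. Finally, let $y$ be the point of the convex hull nearest to zero. If $|y|>R^{1/2}/m$, then $\theta=y/|y|$ satisfies $\theta'\bar Z_r\ge|y|$ for all $r$, so one of the half-spaces above is missed.
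\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:approx}]
Write $\Psi_i=\Psi^J(U_i)$.

\emph{Step 1: expansion of the proxy error.}
Given $U_i$, each $h_\tau$ in \eqref{eq:hatproxy} has mean $\Psi_i$ and bounded moments of all orders. Partition $\{1,\dots,m\}^3$ into the $m^2$ diagonals $\{(t,t+a,t+b):1\le t\le m\}$, with addition modulo $m$. Terms on one diagonal are independent given $U_i$. The inequalities of Rosenthal and Jensen give
\begin{align}\label{eq:moment}
\E|\widehat\Psi_i^{\mathbf r}-\Psi_i|^q\lesssim m^{-q/2},\qquad q\ge2.
\end{align}

Let $\zeta_{d,r,t}$ collect the variables $\xi^S$, $S\ni d$, whose $d$th index is in team $t$ of block $r$ and whose other indices, if any, are those of $i$. These collections are independent of one another and of $U_i$. For given $d$ they are identically distributed, and they are the same for all main cells on the $d$-fibre through $i$. Define
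\[
h^{(d)}(U_i,\zeta_{d,r_d,\tau_d})=\E(h_\tau\mid U_i,\zeta_{d,r_d,\tau_d})-\Psi_i,\qquad
e_{d,r,i}=\frac1m\sum_{t=1}^mh^{(d)}(U_i,\zeta_{d,r,t}).
\]
The remainder $h^\circ_\tau=h_\tau-\Psi_i-\sum_dh^{(d)}(U_i,\zeta_{d,r_d,\tau_d})$ has mean zero given $(U_i,\zeta_{d,r_d,\tau_d})$, for each $d$. If $\tau$ and $\tau'$ differ in both coordinates other than $d$, their remainders share no variables beyond these, and are uncorrelated. The share of pairs $(\tau,\tau')$ that agree in at least two coordinates is at most $3/m^2$. Therefore
\begin{align}\label{eq:hoeff}
\E\Big|\widehat\Psi_i^{\mathbf r}-\Psi_i-\sum_de_{d,r_d,i}\Big|^2\lesssim m^{-2}.
\end{align}

\emph{Step 2: cancellation along a fibre.}
Fix $d$ and a $d$-fibre. Write $U_i=(x_i,z)$, where $x_i\in[0,1]^{3p}$ contains the effects whose index set includes $d$. The part $z$ is constant along the fibre. The part $x_i$ is independent of $z$ and of all the $\zeta_{d,r,t}$.

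Consider one coordinate of $\E(h_\tau\mid U_i=(x,z),\zeta)$. Observations at pattern cells whose only non-zero coordinate is the $d$th are functions of $(z,\zeta)$, and factor out. The cell shock of every other pattern cell is independent of the conditioning variables, so that observation can be replaced by a coordinate of $\mu$. The remaining factor is then an integral of a product of smooth functions, with bounded derivatives of every order in $x$. Hence, for every $q$,
\begin{align}\label{eq:smoothh}
\|h^{(d)}(\cdot,z,\zeta)\|_{C^q}\le C_q\,G(z,\zeta),
\end{align}
where $G$ does not depend on $q$ and has bounded moments of all orders given $z$.

Let $\|\cdot\|_x$ be the $L^2$ norm under the law of $x_i$. Let $\Pi$ be the orthogonal projection, in this norm, on $\RR^J$-valued polynomials of degree at most $R^{1/(6p)}$ in each coordinate. Its range has dimension $O(R^{1/2})$. By Jackson's theorem, polynomials of degree $k$ approximate a $C^q$ function on a cube uniformly to within a constant times $k^{-q}$ times its $C^q$ norm. Taking $q$ large in \eqref{eq:smoothh} gives
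\begin{align}\label{eq:jackson}
\|(I-\Pi)h^{(d)}(\cdot,z,\zeta)\|_x\lesssim n^{-1}G(z,\zeta).
\end{align}

Given $z$, Lemma~\ref{l:hull} applies to $Z_{r,t}=\Pi h^{(d)}(\cdot,z,\zeta_{d,r,t})$. Let $\alpha_{d,1},\dots,\alpha_{d,R}$ be non-negative weights with sum one that minimise $\|\sum_r\alpha_{d,r}\bar Z_r\|_x$, taking the minimiser of least Euclidean norm. These weights are constant along the fibre, and are functions of variables independent of $x_i$. The minimum is at most $R^{1/2}/m$ outside the exceptional event of Lemma~\ref{l:hull}, and at most $\|\bar Z_1\|_x$ on it. By the Cauchy--Schwarz inequality and \eqref{eq:jackson},
\begin{align}\label{eq:cancel}
\E\Big|\sum_{r=1}^R\alpha_{d,r}e_{d,r,i}\Big|^2
\lesssim\E\Big\|\sum_{r=1}^R\alpha_{d,r}\bar Z_r\Big\|_x^2+\frac R{n^2}
\lesssim\frac R{m^2}+n^{-5}+\frac R{n^2}\lesssim\frac R{m^2}.
\end{align}

\emph{Step 3: the approximation.}
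Fix $k$, and let $\phi=\phi_k\in\mathcal F$ be given by validity. With $\alpha_{d,r}$ denoting the weights of the $d$-fibre through $i$, put
\[
\widetilde\mu_i=\sum_{d=1}^3\sum_{r=1}^R\alpha_{d,r}\,\phi_n(\widehat\Psi_i^{d,r})-2\phi_n(\widehat\Psi_i).
\]
This array is in the span of the controls \eqref{eq:controls}. By \eqref{eq:trunc}, replacing $\phi_n$ with $\phi$ changes each entry by $O(1/n)$. Taylor's theorem, \eqref{eq:moment} and \eqref{eq:hoeff} give
\[
\phi(\widehat\Psi_i^{d,r})=\phi(\Psi_i)+\nabla\phi(\Psi_i)'\Big(e_{d,r,i}+\sum_{d'\ne d}e_{d',0,i}\Big)+\Delta_i^{d,r},\qquad\E|\Delta_i^{d,r}|^2\lesssim m^{-2},
\]
for $0\le r\le R$. In $\widetilde\mu_i$, each $e_{d,0,i}$ appears with total weight two in the double sum and weight minus two in the last term. Thus
\[
\widetilde\mu_i-\phi(\Psi_i)=\nabla\phi(\Psi_i)'\sum_{d}\sum_{r=1}^R\alpha_{d,r}e_{d,r,i}+\sum_{d}\sum_{r=1}^R\alpha_{d,r}\Delta_i^{d,r}-2\Delta_i^{1,0}+O(1/n).
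\]
By \eqref{eq:cancel} and the bound $|\sum_r\alpha_{d,r}\Delta_i^{d,r}|^2\le\sum_r|\Delta_i^{d,r}|^2$, the right side has second moment $O(R/m^2)$.

It remains to compare $\phi(\Psi_i)$ with $\mu_k(U_i)$. They are equal almost surely on $\{\omega_i>0\}$. On $\{\omega_i=0\}$ their difference is bounded and $\widehat\omega_i\le\Lambda|\widehat\Psi_i-\Psi_i|$. So \eqref{eq:moment} gives $\E\widehat\omega_i^4\{\mu_k(U_i)-\phi(\Psi_i)\}^2\lesssim m^{-2}$. Since $MD\widetilde\mu=0$,
\[
\E|MD\boldsymbol\mu_k|^2\le\sum_i\E\widehat\omega_i^4\{\mu_k(U_i)-\widetilde\mu_i\}^2\lesssim NR/m^2.
\]
Finally, $\sqrt NR/m^2\lesssim n^{-\kappa/2}(\log n)^4\to0$ by Assumption~\ref{a:rate}.
\end{proof}

\subsection{Asymptotic normality}

Let $\mathcal G$ be generated by all the variables $\xi$ except the cell shocks of main cells. The proxies, $D$ and $P$ are $\mathcal G$-measurable. Given $\mathcal G$, the pairs $(\eta_i,\varepsilon_i)$ are independent across main cells and have bounded moments, and $\eta_i$, $\varepsilon_i$ and $\eta_i\varepsilon_i$ have mean zero.

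\begin{proof}[\bf Proof of Proposition~\ref{p:normal}]
Write $\bar\eta=D\eta$, $\bar\varepsilon=D\varepsilon$, $\check\Gamma=MD\Gamma$ and $\check g=MDg$, where $\Gamma$ and $g$ are evaluated at the $U_i$. Proposition~\ref{p:approx} and a count of the controls give
\begin{align}\label{eq:two}
|\check\Gamma|^2+|\check g|^2=o_p(\sqrt N),\qquad\operatorname{tr}P\lesssim Nn^{2\kappa-1}=o(N).
\end{align}
The score is
\[
\check X'(\check Y-\check X\beta^0)=\bar\eta'\bar\varepsilon+\check\Gamma'\check g+\bar\eta'\check g+\check\Gamma'\bar\varepsilon-\bar\eta'P\bar\varepsilon.
\]
The second term is $o_p(\sqrt N)$ by the Cauchy--Schwarz inequality. Given $\mathcal G$, the third and fourth terms have second moments of order $|\check g|^2$ and $|\check\Gamma|^2$. In the last term, the summands $\bar\eta_i\bar\varepsilon_{i'}$ are conditionally centred, and are uncorrelated for different unordered pairs $\{i,i'\}$. Its conditional second moment is therefore of order $\sum_{i,i'}P_{ii'}^2=\operatorname{tr}P$. All four terms are $o_p(\sqrt N)$.

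In $\bar\eta'\bar\varepsilon=\sum_i\widehat\omega_i^4\eta_i\varepsilon_i$, replacing $\widehat\omega_i$ with $\omega_i$ causes an error with second moment $O(N/m)$, by \eqref{eq:moment}. The conditional variance of $N^{-1/2}\sum_i\omega_i^4\eta_i\varepsilon_i$ tends in probability to $\Sigma_s$. Lyapunov's theorem, applied given $\mathcal G$, yields
\[
N^{-1/2}\check X'(\check Y-\check X\beta^0)\xrightarrow{d}\mathcal N(0,\Sigma_s).
\]

Next, $\check X-\bar\eta=\check\Gamma-P\bar\eta$ and $\check Y-\check X\beta^0-\bar\varepsilon=\check g-P\bar\varepsilon$. By \eqref{eq:two}, $\sum_i|\check\Gamma_i|^4\le|\check\Gamma|^4=o_p(N)$. Also,
\[
\E\big(|(P\bar\eta)_i|^4\mid\mathcal G\big)\lesssim\Big(\sum_{i'}P_{ii'}^2\Big)^2=P_{ii}^2\le P_{ii}.
\]
The same bounds hold for $\check g$ and $P\bar\varepsilon$. Together with \eqref{eq:moment}, they imply
\[
\frac1N\sum_i\Big(|\check X_i-\omega_i^2\eta_i|^4+|\check Y_i-\check X_i'\beta^0-\omega_i^2\varepsilon_i|^4\Big)=o_p(1).
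\]
H\"older's inequality and the law of large numbers give $\check X'\check X/N\to\Omega_s$ in probability. Both $\Omega_s$ and $\Sigma_s$ are positive definite, by Assumption~\ref{a:reg} and positive mass. This proves the limit distribution. The last display remains true with $\widehat\beta_s$ in place of $\beta^0$, and H\"older's inequality then gives $\widehat V_s\to V_s$ in probability.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Fix any specification, valid or not. Given $\mathcal G$, the entries $\widehat\omega_i\{W_{ik}-\mu_k(U_i)\}$ are independent and centred. In the eighth power of their box norm, only terms with $i_d^0=i_d^1$ for some $d$ can have non-zero mean. That box norm is therefore $O_p(n^{-1/8})$.

Put $F_{k,\phi}=\omega(\Psi^J)\{\mu_k-\phi(\Psi^J)\}$. Uniformly in $\phi\in\mathcal F$,
\[
\big|\widehat\omega_i\{\mu_k(U_i)-\phi_n(\widehat\Psi_i)\}-F_{k,\phi}(U_i)\big|\lesssim|\widehat\Psi_i-\Psi_i|+n^{-1}.
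\]
The bound \eqref{eq:moment} did not use validity. Combining it with \eqref{eq:box} and the triangle inequality gives
\[
T_n(s)=\max_k\min_{\phi\in\mathcal F}\big\|(F_{k,\phi}(U_i))_i\big\|_\square+O_p(n^{-1/8}).
\]
If $s$ is valid, the first term is zero almost surely, so $\PP(T_n(s)\le1/\ell_n)\to1$. If $s$ is not valid, Lemma~\ref{l:complete}(i) gives a $k$ with $[F_{k,\phi}]>0$ for all $\phi\in\mathcal F$. Both $[F_{k,\phi}]$ and its sample version are $1$-Lipschitz in $\phi$ for the supremum norm. Compactness of $\mathcal F$ and \eqref{eq:lln}, applied on a finite net, show that $T_n(s)$ exceeds a positive constant with probability tending to one.

Further, $\operatorname{avg}_i\widehat\omega_i^4=\E\omega_i^4+O_p(m^{-1/2})$. Hence the probability that $s$ passes Step 2 of Algorithm~\ref{alg} tends to one if $s$ is valid with mass greater than $\pi$, and to zero otherwise. By Lemma~\ref{l:valid}, the list contains a first specification $s^*$ of the former kind. Only finitely many precede it, so $\PP(\widehat s=s^*)\to1$. Part (i) follows from Proposition~\ref{p:normal}, with $V(\pi)=V_{s^*}$. The choice $\pi=0$ is admissible by Proposition~\ref{p:regular}.

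For (ii), Proposition~\ref{p:regular} gives $\pi^*=1$. Under $s^*$, $\E(1-\omega_i^4)<1-\pi$ and $\E(1-\omega_i^8)<2(1-\pi)$. Conditional moments given $U_i$ are bounded, so $\Omega_{s^*}-\Omega$ and $\Sigma_{s^*}-\Sigma$ are $O(1-\pi)$. Since $\Omega$ is non-singular, the result follows.
\end{proof}

\subsection{Lower bound}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Return to the index notation $(i,j,t)$, and let $C$ denote absolute constants. Under the first process, $X$ and $Y$ are independent uniform signs, with $\beta^0=0$ and $g=\Gamma=0$.

For the second, rescale the pair effects to be uniform on $[-1,1]$ and put $q=a_{ij}b_{it}c_{jt}$, so that $\E q^2=1/27$. For a small constant $c_0\in(0,1)$, let $\rho^2=c_0/n$ and $\beta^0=-\rho^2/27$. For $x,y\in\{-1,1\}$, set
\[
\PP(X=x,Y=y\mid U)=\tfrac14(1+\rho qx)\{1+y(\beta^0x+\rho q)\}.
\]
Then $g=\Gamma=\rho q$, and for large $n$ both processes have the stated form. The slopes differ by $c_0/(27n)$.

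Given $U$, the likelihood ratio of one cell is
\[
1+\rho qx+\rho(1+\beta^0)qy+\rho^2fxy,\qquad f=q^2-1/27.
\]
Let tildes denote an independent copy of the latent effects, and put $\theta=\rho^2\{1+(1+\beta^0)^2\}\le2c_0/n$. The chi-squared divergence between the two laws satisfies
\[
1+\chi^2=\E\prod_{ijt}\big(1+\theta\sigma_{ijt}+\rho^4f_{ijt}\tilde f_{ijt}\big),\qquad\sigma_{ijt}=A_{ij}B_{it}E_{jt},
\]
where $A=a\tilde a$, $B=b\tilde b$ and $E=c\tilde c$ entrywise. Since $\log(1+z)\le z-z^2/2+z^3/3$ and $n^3\rho^6=c_0^3$,
\begin{align}\label{eq:chi}
1+\chi^2\le e^{Cc_0^3}\,\E\exp\Big(\theta\sum\sigma_{ijt}-\frac{\theta^2}2\sum\sigma_{ijt}^2+\rho^4\sum f_{ijt}\tilde f_{ijt}\Big).
\end{align}

Condition on the absolute values of all pair effects in both copies. This fixes the last two sums, while the signs of the entries of $A$, $B$ and $E$ remain independent and uniform. Averaging over the signs of $E$, and using $\cosh z\le e^{z^2/2}$, bounds the mean of $\exp(\theta\sum\sigma_{ijt}-\theta^2\sum\sigma_{ijt}^2/2)$ by
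\[
\exp\Big(\frac{\theta^2}2\sum_t\sum_{i\ne i'}G^t_{ii'}B_{it}B_{i't}\Big),\qquad G^t_{ii'}=\sum_jE_{jt}^2A_{ij}A_{i'j}.
\]
For a vector $e$ of independent uniform signs and a matrix $G$ with zero diagonal, $\E\exp(e'Ge)\le\exp(C\|G\|_F^2)$ whenever the Frobenius norm $\|G\|_F$ is below an absolute constant (Rudelson and Vershynin, 2013, proof of Theorem 1.1). For each $t$ the relevant norm is at most $\theta^2n^2\le4c_0^2$. For small $c_0$, averaging over the signs of $B$ therefore gives the bound
\[
\exp\Big(C\theta^4\sum_{t,i}\sum_{i'\ne i}(G^t_{ii'})^2\Big)
\le\frac1{n^2}\sum_{t,i}\exp\Big(C\theta^4n^2\sum_{i'\ne i}(G^t_{ii'})^2\Big),
\]
where the inequality is Jensen's. Given row $i$ of $A$, the $G^t_{ii'}$ are independent over $i'\ne i$. Each is a sum of $n$ independent signs with coefficients at most one in absolute value. The mean of each term on the right is thus at most $(1-2C\theta^4n^3)^{-n/2}\le e^{C'c_0^4}$, for an absolute constant $C'$.

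Finally, $\sum f_{ijt}\tilde f_{ijt}$ has mean zero. It is a function of $3n^2$ independent pairs such as $(a_{ij},\tilde a_{ij})$, and changing one pair moves it by at most $2n$. The bounded differences inequality gives
\[
\E\exp\Big(\rho^4\sum f_{ijt}\tilde f_{ijt}\Big)\le\exp(3\rho^8n^4/2)=e^{3c_0^4/2}.
\]
Substitution in \eqref{eq:chi} yields $\chi^2\le e^{Cc_0^3}-1$. Total variation is at most $\frac12\sqrt{\chi^2}$, which is at most $\epsilon$ for small $c_0$. Take $c=c_0/27$. The events that an estimator is at distance less than $c/(2n)$ from each of the two slopes are disjoint, which gives the last claim.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. \emph{Journal of Multivariate Analysis} 11, 581--598.
\item Armstrong, T. B., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
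\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\item Beyhum, J. and M. Mugnier (2025). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.
\item Blumer, A., A. Ehrenfeucht, D. Haussler and M. K. Warmuth (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM} 36, 929--965.
\item Bonhomme, S., T. Lamadon and E. Manresa (2022). Discretizing unobserved heterogeneity. \emph{Econometrica} 90, 625--643.
\item Chen, K. and H. Freeman (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.
\item Deaner, B., C.-W. Hsiang and A. Zeleneev (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769, revised 2026.
\item Dembo, A. and Y. Peres (1994). A topological criterion for hypothesis testing. \emph{Annals of Statistics} 22, 106--117.
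\item Donald, S. G. and W. K. Newey (1994). Series estimation of semilinear models. \emph{Journal of Multivariate Analysis} 50, 30--40.
\item Freeman, H. (2022). Linear multidimensional regression with interactive fixed-effects. arXiv:2209.11691.
\item Freeman, H. and D. Kristensen (2026a). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.
\item Freeman, H. and D. Kristensen (2026b). Identification and estimation in panel data models with nonparametric two-way fixed effects. arXiv:2608.27155.
\item Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. \emph{Journal of Econometrics} 237.
\item Gowers, W. T. (2007). Hypergraph regularity and the multidimensional Szemer\'edi theorem. \emph{Annals of Mathematics} 166, 897--946.
\item Green, B. and T. Tao (2010). Linear equations in primes. \emph{Annals of Mathematics} 171, 1753--1850.
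\item Hayakawa, S., T. Lyons and H. Oberhauser (2023). Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probability Theory and Related Fields} 185, 705--746.
\item Host, B. and B. Kra (2005). Nonconventional ergodic averages and nilmanifolds. \emph{Annals of Mathematics} 161, 397--488.
\item Jin, S., X. Lu and L. Su (2025). Three-dimensional heterogeneous panel data models with multi-level interactive fixed effects. \emph{Journal of Econometrics}.
\item Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.
\item Kapetanios, G., L. Serlenga and Y. Shin (2021). Estimation and inference for multi-dimensional heterogeneous panel datasets with hierarchical multi-factor error structure. \emph{Journal of Econometrics} 220, 504--531.
\item Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society.
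\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.
\item Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18.
\item Weidner, M. and T. Zylkin (2021). Bias and consistency in three-way gravity models. \emph{Journal of International Economics} 132.
\item Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\end{list}

\end{document}
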